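\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\St}{\mathsf{Stab}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1\vert #2\rangle}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_p}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\fr}{\mathrm{fr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Copy Thresholds and Critical Curves\\ for Partial Stabilizer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of learning $m$ stabilizers of an unknown $n$-qudit stabilizer state of prime local dimension $p$. The stabilizers must commute with, and be independent of, $n-m$ prescribed commuting Pauli observables. Hayashi and Lu proved that the copy threshold is $n+o(n)$ when $m$ is proportional to $n$.

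We show that the optimal number of copies for error $\delta\le1/4$ is $n+\log_p(1/\delta)+O(1)$ for every $1\le m\le n$, even for a single stabilizer. For all parameters, we determine the optimal exact success probability and verification score up to absolute constant factors, in the worst case and on average. With $n+O(1)$ copies, we obtain the exact limits of all four quantities whenever $m\to\infty$, however slowly. Finally, if only $r\le n-m$ observables are prescribed, the threshold is $\min\{n,r+2m\}+O(1)$. This identifies when a smaller target saves copies.
\end{abstract}

\section{Introduction}

A learner often needs only part of the description of a quantum state, and such a part can be much cheaper to obtain than the whole \cite{Aar,HKP}. For a stabilizer state, the natural parts are subgroups of its stabilizer group. We determine how many copies are needed to learn one.

In the model of Hayashi and Lu \cite{HL1}, an isotropic subspace $W\subseteq\F_p^{2n}$ of dimension $n-m$ is prescribed. From $k$ copies of the state, the learner reports $m$ stabilizers that commute with $W$ and are independent modulo $W$, along with their eigenvalues. The report is scored by its exact correctness or by a verification test on a fresh copy, and either score is optimized in the worst case or on average. The main theorem of \cite{HL1} assumes $m=\beta n+o(n)$ with $\beta>0$. It states that all four optima tend to zero if $k/n\to\alpha<1$, and to one if $k-n\to\infty$. It leaves open sublinear $m$, the true decay below threshold, and the window $k=n+O(1)$.

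Our main theorem answers the first two questions for all parameters, and the third whenever $m\to\infty$. The threshold is $n+O(1)$ for every $m\ge1$. Below it, the exact success probability has the quadratic exponent that \cite{HL1} obtained as a worst-case upper bound. This also holds on average, where the earlier bound had an additional term $O(p^{-m})$. The verification score exceeds the guessing value $p^{-m}$ by an amount of order $p^{k-n-1}$; the earlier upper bound on the score was $p^{-\sqrt n+O(1)}$. In the window, the four optima converge to two explicit curves that do not depend on how fast $m$ grows. A second theorem allows any $\dim W=r\le n-m$. It shows that a copy-rate discount occurs exactly when $r+2m$ is below $n$ by a linear amount.

The closest other results concern complete identification of qubit states, which is the case $m=n$, $p=2$. Chang, Caro, Larocca and West \cite{CCLW} proved that its copy complexity is $n+\log_2(1/\delta)+O(1)$. Hayashi and Lu \cite{HL2} computed its exact success probability and limiting curve by diagonalizing the Gram matrix. A converse for identification does not bound a learner who may report less, or who earns credit for an incorrect report. Those bounds are the subject of this paper.

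The converse below threshold uses the frame model, moment expansion and rank parameters of \cite{HL1}. We sum over these parameters with only a constant loss, and reduce exceptional inputs to smaller instances. For the matching direct bounds, the learner first measures $W$ on each copy. In the window, we grade the stabilizer states by their acceptance probability for a report and split the overlap matrix into raising and lowering parts. This device comes from spectral graph theory \cite{HO}, and related identities are known for dual polar graphs \cite{Wor}. We show that the two parts satisfy an oscillator relation in the limit. The relation bounds the score of every measurement by the Mehler kernel of Ismail and Masson \cite{IM}.

Section~\ref{sec:tasks} states the results, and Section~\ref{sec:frame} reduces the converse to the frame model. Sections~\ref{sec:converse} and~\ref{sec:direct} prove the finite bounds. Section~\ref{sec:window} treats the window and completes the proofs.

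\section{Operational tasks and main theorems}\label{sec:tasks}

\subsection{Reports and performance criteria}

Let $p$ be prime, $q=1/p$ and $\omega=e^{2\pi i/p}$. For $v\in\F_p^{2n}$, let $\sigma_v$ be the Weyl operator if $p$ is odd and the Hermitian Pauli operator if $p=2$. Let $\St_n$ be the set of pure stabilizer states, and let $L_x$ be the Lagrangian subspace of $x\in\St_n$.

Fix an isotropic subspace $W$ of dimension $r$, and let $1\le m\le n-r$. A \emph{report} $y=(K,\eta)$ consists of an $m$-dimensional isotropic subspace $K\subseteq W^\perp$ with $K\cap W=0$, and consistent eigenvalues $\eta(v)$ for the operators $\sigma_v$, $v\in K$. Let $\Pi_y$ project onto their joint eigenspace. The \emph{acceptance probability} of $y$ on input $x$ is $\bra x\Pi_y\ket x$, and $y$ is \emph{valid} if it equals one. The task of \cite{HL1} is the case $r=n-m$.

A learner is any POVM on $\ket x^{\otimes k}$, $k\ge1$, whose outcomes are reports. We write $P_\wc,P_\av$ for the optimal probabilities of a valid report, in the worst case and under the uniform prior. We write $S_\wc,S_\av$ for the optimal expected acceptance probabilities. These are the verification scores of \cite[Section~2.3]{HL1}. By Clifford covariance, the four optima depend on $W$ only through $r$. An invalid report is accepted with probability at most $1/2$, so
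\begin{equation}\label{eq:order}
 P_\wc\le P_\av\le S_\av,\qquad P_\wc\le S_\wc\le S_\av\le(1+P_\av)/2 .
\end{equation}

The symbols $\lesssim$ and $\asymp$ hide absolute constants, independent even of $p$. We put $[t]=(p^t-1)/(p-1)$, $[t]!=[1]\cdots[t]$, and $\binom j2=j(j-1)/2$ for all $j\in\mathbb Z$. Also $(a;q)_t=\prod_{0\le j<t}(1-aq^j)$, and several arguments denote a product of such symbols.

\subsection{Main theorems}

For an integer $d$, let
\[
 E_m(d)=\sum_{1\le i\le d}\min\{i,m\}.
\]
For $i,j\in\mathbb Z$ and $|z|<\sqrt p$, define
\begin{align}
 \Gamma_z(i,j)&=\frac{(zq^{1+i-j},\,zq^{1+j-i},\,-zq^{d+i+j+2},\,-zp^{d+i+j};q)_\infty}{(qz^2;q)_\infty},\label{eq:kernel}\\
 w_j&=1/\Gamma_1(j,j),\qquad \lambda_j=(q^{j+1},-p^{d+j};q)_\infty .\notag
\end{align}
The \emph{critical curves} are
\begin{equation}\label{eq:curves}
 \Phi_z(d)=\sum_{i,j\ge0}w_iw_j\sqrt{\lambda_i\lambda_j}\;\Gamma_z(i,j),\qquad z\in\{0,q\}.
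\end{equation}
Here $\Gamma_0=1$, while $\Gamma_q(i,j)$ is positive for $|i-j|\le1$ and zero otherwise.

\begin{theorem}[Complementary stabilizers]\label{thm:main}
Let $1\le m\le n$, $r=n-m$, $k\ge1$ and $d=n+1-k$.

\smallskip\noindent\textbf{(1) Below threshold.} If $d\ge0$, then
\[
 P_\wc\asymp P_\av\asymp p^{-E_m(d)},\qquad
 S_\wc-p^{-m}\asymp S_\av-p^{-m}\asymp p^{-d}.
\]

\noindent\textbf{(2) Above threshold.} If $d\le0$, each of the four optima $V$ satisfies
\[
 p^{d}/120\le 1-V\le 2p^{d}.
\]

\noindent\textbf{(3) Critical window.} Fix $p$ and $d\in\mathbb Z$. If $n\to\infty$ and $m=m_n\to\infty$, then
\[
 P_\wc,\,P_\av\longrightarrow\Phi_0(d),\qquad S_\wc,\,S_\av\longrightarrow\Phi_q(d).
\]

\noindent\textbf{(4) Copy complexity.} For $0<\delta\le1/4$ and each of the four optima $V$, the least $k$ with $V\ge1-\delta$ is $n+\log_p(1/\delta)+O(1)$, with an absolute constant.
\end{theorem}

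For $m=\beta n+o(n)$ and $k=\alpha n+o(n)$ with $\alpha<1$, the ratio $E_m(d)/n^2$ tends to $\beta(1-\alpha-\beta/2)$ if $\alpha\le1-\beta$, and to $(1-\alpha)^2/2$ otherwise. This is the function $J(\alpha,\beta)$ of \cite{HL1}, which is therefore the exact exponent. Part (1) also shows that (3) fails for fixed $m$ and large $d$.

For qubits, $\Phi_0$ is the complete-identification curve of \cite{HL2}. Some rounded values for $p=2$ follow.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$k-n$ & $-1$ & $0$ & $1$ & $2$ & $3$\\
\midrule
Exact learning, $\Phi_0$ & 0.040 & 0.176 & 0.438 & 0.703 & 0.863\\
Verification, $\Phi_q$ & 0.309 & 0.497 & 0.696 & 0.848 & 0.931\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Any number of constraints]\label{thm:general}
Let $m\ge1$, $0\le r\le n-m$ and $k_*=\min\{n,r+2m\}$. Then
\[
 P_\av\lesssim p^{k-k_*}\quad(k\le k_*),\qquad
 1-P_\wc\lesssim p^{2-(k-k_*)/2}\quad(k\ge k_*).
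\]
In particular, each of the four optima first reaches $3/4$ at $k=k_*+O(1)$.
\end{theorem}

\subsection{Standard facts}

Put $D=p$ for odd $p$ and $D=4$ for $p=2$. The square of an element of $\F_p$ is well defined modulo $D$. Let $H_n$ be the group of \emph{quadratic phases} on $\F_p^n$, generated by the functions $\omega^{a}$ and $e^{2\pi i a^2/D}$ with $a$ a linear form. Its order is $p^{n(n+3)/2}$. We use the following facts; see \cite{HL1,DD,HDD}.

\begin{itemize}
\item[(F1)] The number of $t$-dimensional subspaces of $\F_p^s$ is $\gb st\le p^{t(s-t)}/(q;q)_t\lesssim p^{t(s-t)}$. A uniform $s\times s'$ matrix has rank $\ell$ with probability $\lesssim p^{-(s-\ell)(s'-\ell)}$, and full rank with probability at least $1/4$.
\item[(F2)] The value $\bra x\Pi_y\ket x$ is $q^t$ if $K\cap L_x$ has codimension $t$ in $K$ and the eigenvalues agree there. It is zero if they disagree. A nonzero vector $\Pi_y\ket x$ is a multiple of a stabilizer state. Exactly $\gb nt p^{\binom{t+1}2}$ Lagrangians meet a given one in codimension $t$.
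\item[(F3)] Every stabilizer state is a uniform superposition over an affine subspace, with quadratic phases in affine coordinates. We fix the vectors $\ket x$ in this form. The states of full support are $\ket g=p^{-n/2}\sum_ug(u)\ket u$, $g\in H_n$. Moreover $|\St_n|=|H_n|\prod_{j=1}^n(1+q^j)\le\frac52|H_n|$.
\end{itemize}

\section{Auxiliary frame model and operational comparisons}\label{sec:frame}

\subsection{Normal form and exceptional inputs}\label{sec:normal}

Take $W$ to be generated by the $Z$ operators on the last $r$ qudits. Measuring them on $\ket x$ gives a uniform point $\nu$ of an affine subspace $\mathcal F_x\subseteq\F_p^r$ of codimension $\dim(L_x\cap W)$. The input is \emph{generic} if $\mathcal F_x=\F_p^r$. The first $n-r$ qudits are left in a stabilizer state $\phi_x(\nu)$. Its Lagrangian $\Lambda_x$ is the projection of $L_x\cap W^\perp$ and does not depend on $\nu$. For $v\in\Lambda_x$, the eigenvalue of $\sigma_v$ is $\omega^{a_v(\nu)}$ with $a_v$ affine.

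Similarly, a report is specified by independent commuting $v_1,\dots,v_m\in\F_p^{2(n-r)}$ and affine functions $a_1,\dots,a_m$ on $\F_p^r$. It predicts the eigenvalue $\omega^{a_i(\nu)}$ for $\sigma_{v_i}$. It is valid if and only if every $v_i$ lies in $\Lambda_x$ and $a_i=a_{v_i}$ on $\mathcal F_x$.

Let $\mathcal G$ be generated by the Cliffords on the first $n-r$ qudits and the controlled-$X$ and controlled-$Z$ gates from the last $r$ qudits to them. This group moves any report to the report that the first $m$ qudits are in state $\ket0$. It can also move a given $J\subseteq K$ to $\langle Z_1,\dots,Z_{\dim J}\rangle$ at the same time. Taking $m=n-r$, we see that $\mathcal G$ and the phases $H_r$ on the last qudits together act transitively on generic inputs.

The \emph{frame prior} is uniform on $\{\ket g:g\in H_n\}$. Let $P_\fr(n,r)$ be its optimal exact success probability, with $m$ and $k$ fixed.

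\begin{lemma}\label{lem:strata}
$\displaystyle P_\av\lesssim\sum_{t=0}^rp^{-tm-\binom{t+1}2}P_\fr(n-t,r-t)$.
\end{lemma}
\begin{proof}
A given isotropic $t$-space lies in $L_x$ with probability $\prod_{0\le i<t}(p^{n-i}+1)^{-1}$. By a union bound, $\mathcal F_x$ has codimension $t$ with probability $\lesssim p^{-t(n-r)-\binom{t+1}2}$, and $n-r\ge m$.

Reveal $\mathcal F_x$ to the learner. After an affine change of the last $r$ coordinates, the input is $\ket{x'}\ket0^{\otimes t}$, where $x'$ is a uniform generic input for the parameters $(n-t,r-t)$. Restricting a report to $\mathcal F_x$ preserves its validity. By transitivity, the uniform generic prior is an average of images of the frame prior under Cliffords preserving the constraint. Its optimum is therefore at most the frame optimum.
\end{proof}

\subsection{Moment forms}

Let $\Aff_n$ be the space of affine functions on $\F_p^n$. We regard $\Aff_r$ as the subspace of functions of the last $r$ coordinates. A \emph{moment form} on a subspace $U\ni1$ is a map $Q:U\to\mathbb Z_D$ with a symmetric $\F_p$-bilinear form $\langle\cdot,\cdot\rangle_Q$ such that
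\[
 Q(a+a')=Q(a)+Q(a')+2\langle a,a'\rangle_Q,\qquad Q(a)\equiv\langle a,a\rangle_Q\pmod p,\qquad Q(1)=k .
\]
For $p=2$ we also require $\langle a,a\rangle_Q=\langle a,1\rangle_Q$. To extend a form from $U$ to $U\oplus T$, where $\dim T=b$, one first chooses any pairing $U\times T\to\F_p$. There are then exactly $p^{\binom{b+1}2}$ completions, for every $p$: each basis vector of $T$, and each pair of them, contributes $p$ choices.

Moment forms on $\Aff_n$ correspond bijectively to characters $\chi_Q$ of $H_n$. The character $\chi_Q$ sends $\omega^a$ to $\omega^{\langle a,1\rangle_Q}$ and $e^{2\pi ia^2/D}$ to $e^{2\pi iQ(a)/D}$. A tuple $\mathbf u\in(\F_p^n)^k$ defines the form $Q_{\mathbf u}(a)=\sum_ja(u_j)^2$, and $\prod_jg(u_j)=\chi_{Q_{\mathbf u}}(g)$. We call such forms \emph{realizable}. Let
\[
 \ker Q=\{a:Q(a)=0,\ \langle a,\cdot\rangle_Q=0\}.
\]
The subspace $\ker Q_{\mathbf u}$ contains all functions vanishing on $\mathbf u$, so its dimension is at least $d=n+1-k$. For a moment form $\zeta$ on $U$, let $\varrho(\zeta)$ be the fraction of its extensions to $\Aff_n$ that are realizable.

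The next lemma extends the weighted counting bound of \cite{HL1} to a learner who may choose the reported directions.

\begin{lemma}\label{lem:frame}
For uniform $\mathbf u$, we have $P_\fr(n,r)\le\E\max_U\varrho(Q_{\mathbf u}|_U)$. The maximum is over subspaces $U\supseteq\Aff_r$ of codimension $m$ in $\Aff_n$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $Q_{\mathbf u}$. Grouping tuples by their forms gives $\ket g^{\otimes k}=\sum_Q\sqrt{\mu(Q)}\chi_Q(g)\ket Q$ with orthonormal vectors $\ket Q$.

Let $y$ be valid for some $\ket{g_y}$. The $X$-parts of $K$ then form an $m$-dimensional subspace of $\F_p^{n-r}\times0$. Let $U$ and $H_U$ consist of the affine functions and the quadratic phases that are constant along this subspace. The frame inputs for which $y$ is valid form the coset $g_yH_U$. By character orthogonality,
\[
 \frac1{|H_n|}\sum_{g\in g_yH_U}(\ket g\bra g)^{\otimes k}
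 =\frac{|H_U|}{|H_n|}\sum_\zeta\ket{\varphi_\zeta}\bra{\varphi_\zeta},\qquad
 \ket{\varphi_\zeta}=\sum_{Q|_U=\zeta}\sqrt{\mu(Q)}\chi_Q(g_y)\ket Q .
\]
The vector $\varphi_\zeta$ has $\varrho(\zeta)|H_n|/|H_U|$ nonzero coordinates. By Cauchy--Schwarz, the displayed operator is at most $\sum_Q\mu(Q)\varrho(Q|_U)\ket Q\bra Q$. Maximizing each coefficient over $U$ gives an operator independent of $y$. Its trace bounds the success of every POVM.
\end{proof}

\section{Converse}\label{sec:converse}

\subsection{Completion and row-space estimates}

\begin{lemma}\label{lem:completion}
Let $\zeta$ be a moment form on a subspace $U$ of codimension $m$, and let $e=\dim\ker\zeta$. Put $s_\ell=(d-e+\ell)_+$. Then
\[
 \varrho(\zeta)\lesssim\sum_{0\le\ell\le e,\ s_\ell\le m-\ell}p^{-(e-\ell)(m-\ell)-\binom{s_\ell+1}2}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be a uniform extension to $\Aff_n=U\oplus U'$. The pairing of $\ker\zeta$ with $U'$ is uniform, so it has rank $\ell$ with probability $\lesssim p^{-(e-\ell)(m-\ell)}$. Condition on this pairing. Let $T\subseteq U'$ be its right kernel, of dimension $b=m-\ell$. Then $U\cap\ker Q$ has dimension $e-\ell$, and $\ker Q$ projects into $T$. If $Q$ is realizable, this projection contains a subspace $T'$ of dimension $s=s_\ell$. In particular $s\le b$.

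Put $f=\dim U-e$. The restriction of $Q$ to $U\oplus T$ is uniform among $p^{bf+\binom{b+1}2}$ forms. Suppose that a given $T'$ lifts to $\ker Q$, and fix a complement $T''$ of $T'$ in $T$. The restriction is then determined by its values on $U\oplus T''$ and by the lift, viewed as a linear map $T'\to U/\ker\zeta$. This leaves at most $p^{bf+\binom{b-s+1}2}$ forms. A union bound over $T'$ gives conditional probability
\[
 \lesssim p^{s(b-s)+\binom{b-s+1}2-\binom{b+1}2}=p^{-\binom{s+1}2}.\qedhere
\]
\end{proof}

For independent uniform $\nu_1,\dots,\nu_k\in\F_p^r$, let $\mathcal R=\{(a(\nu_j))_j:a\in\Aff_r\}\subseteq\F_p^k$. With orthogonality taken for the dot product, put
\[
 n_1=r+1-\dim\mathcal R,\qquad n_2=k-\dim\mathcal R,\qquad n_3=\dim(\mathcal R\cap\mathcal R^\perp)\le n_2 .
\]
The form $Q_{\boldsymbol\nu}$ on $\Aff_r$ satisfies $n_1\le\dim\ker Q_{\boldsymbol\nu}\le n_1+n_3$.

\begin{lemma}\label{lem:rows}
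Each value of $(n_1,n_2)$ has probability $\lesssim p^{-n_1n_2}$. Conditional on this value, $\Pr\{n_3\ge j\}\lesssim2^jp^{-\binom j2}$.
\end{lemma}
\begin{proof}
The first claim is (F1) for the $r\times(k-1)$ matrix with columns $\nu_j-\nu_1$. Given its dimension, $\mathcal R$ is uniform among the subspaces containing the all-ones vector $z_1$. Generate it by adding uniform vectors $z_2,z_3,\dots$ and conditioning on linear independence, which has probability at least $1/4$.

Let $\pi_i(j)$ be the probability that $z_1,\dots,z_i$ are linearly independent and their Gram matrix has corank at least $j$. Given such vectors with corank $c$, their products with $z_{i+1}$ are uniform. With probability $1-p^{-c}$ the vector of products is outside the column space of the Gram matrix, and the corank falls by one. The corank never rises by more than one. Hence
\[
 \pi_{i+1}(j)\le\pi_i(j+1)+p^{1-j}\pi_i(j-1).
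\]
The bound $\pi_i(j)\le2^jp^{-\binom j2}$ is trivial if $j\le1$ or $i=1$. It follows for $j\ge2$ by induction on $i$, because $2p^{-j}+\frac12\le1$.
\end{proof}

\subsection{Bounds below threshold}

\begin{proposition}\label{prop:exact}
If $r=n-m$, then $P_\av\lesssim p^{-E_m(d)}$. For every $r\le n-m$, we have $P_\av\lesssim p^{k-k_*}$.
\end{proposition}
\begin{proof}
Replacing $(n,r)$ by $(n-t,r-t)$ lowers $E_m(d)$ by at most $tm$ and lowers $k_*$ by $t$. By Lemma~\ref{lem:strata}, it suffices to prove both bounds for $P_\fr$. We may assume $d\ge1$.

\smallskip\noindent\textbf{First bound.}
Only $U=\Aff_r$ occurs in Lemma~\ref{lem:frame}. Write $e=n_1+j$ with $0\le j\le n_3\le n_2$, and note that $n_1-n_2=d-m$. The condition $s_\ell\le m-\ell$ gives $2\ell\le n_2+j$, so $\ell\le n_2$. By Lemmas~\ref{lem:completion} and~\ref{lem:rows}, $P_\fr\lesssim\sum_{n_1,j,\ell}2^jp^{-\Delta}$, where
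\begin{align*}
 \Delta&=n_1n_2+\binom j2+(e-\ell)(m-\ell)+\binom{s_\ell+1}2\\
 &=\left\{(e-\ell)m+\binom{s_\ell+1}2\right\}+n_1(n_2-\ell)+\binom{j-\ell}2+\binom\ell2 .
\end{align*}
Since $d\le s_\ell+(e-\ell)$, the term in braces is at least $E_m(d)$. For fixed $\ell$, the nonnegative integers $n_1$ and $n_2-\ell$ have a fixed difference. Therefore
\[
 P_\fr\lesssim p^{-E_m(d)}\Bigl(\sum_{i\ge0}2^{-i^2}\Bigr)\Bigl(\sum_{i\in\mathbb Z}2^{\,i-\binom i2}\Bigr)^2\lesssim p^{-E_m(d)}.
\]

\noindent\textbf{Second bound.}
Put $d'=r+2m+1-k$ and $e_0=\dim\ker(Q_{\mathbf u}|_{\Aff_r})$. For every $U$ in Lemma~\ref{lem:frame}, the kernel dimension on $U$ satisfies $e\le e_0+n-m-r$.

If $e_0<d'$, then $e<d+m$, which excludes $\ell=m$ from Lemma~\ref{lem:completion}. For $\ell<m$,
\[
 (e-\ell)(m-\ell)+\binom{s_\ell+1}2\ge d+(e-\ell)(m-1-\ell).
\]
Summing over $\ell$ gives $\varrho\lesssim p^{-d}$ for all $U$ at once.

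If $e_0\ge d'$, then $n_1+n_3\ge d'=n_1-n_2+2m$, which forces $n_2\ge1$. By Lemma~\ref{lem:rows}, this event has probability
\[
 \lesssim\sum_{j\ge0}\ \sum_{n_1\ge d'-j}2^jp^{-n_1-\binom j2}\lesssim p^{1-d'}\sum_{j\ge0}2^jp^{-\binom{j-1}2}\lesssim p^{1-d'}.
\]
Both $p^{-d}$ and $p^{1-d'}$ are at most $p^{k-k_*}$.
\end{proof}

Because this bound includes $m=1$, it also controls verification.

\begin{proposition}\label{prop:ver}
If $r=n-m$ and $d\ge0$, then $S_\av-p^{-m}\lesssim p^{-d}$.
\end{proposition}
\begin{proof}
For a report $y=(K,\eta)$, define the subspace
\begin{equation}\label{eq:J}
 J(x)=\{v\in K:\sigma_v\ket x=\eta(v)\ket x\}.
\end{equation}
By (F2), the acceptance probability is at most $p^{-m}|J(x)|$. Its excess over $p^{-m}$ is thus at most the probability that a uniform line of $K$ lies in $J(x)$.

Choose a uniform isotropic $W'\supseteq W$ of dimension $n-1$, independently of the input and report. The image of $K$ in $W^\perp/W$ is Lagrangian. It meets $W'/W$ trivially with probability at least $1-[m-1]/(p^m+1)\ge1/2$. In that case $K\cap W'^\perp$ is a line outside $W'$, and by symmetry it is uniform in $K$. With its eigenvalues, this line is a report for the constraint $W'$ and target dimension one. So $S_\av-p^{-m}$ is at most twice the exact average optimum for $m=1$. Now apply Proposition~\ref{prop:exact}, with $E_1(d)=d$.
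\end{proof}

\subsection{The error above threshold}

The next proof uses rank-one changes of phase, as does the lower bound of \cite{CCLW}.

\begin{proposition}\label{prop:floor}
If $r=n-m$ and $d\le0$, then $1-P_\av\ge p^d/60$.
\end{proposition}
\begin{proof}
Join $g\in H_n$ to $g\cdot(f\circ a)$, where $a$ is a linear form with first coefficient one and $f\in H_1$ is not an additive character. This gives an undirected graph of degree $N=(p-1)p^n$. Each frame input has a unique valid report $y(g)$. Adjacent inputs have different reports, because $f\circ a$ depends on the first coordinate. The vectors $\Psi_g=\ket g^{\otimes k}$ of adjacent inputs have squared overlap $q^k$.

Consider the Gram matrix of the $N$ vectors adjacent to a given one. Entries with different $a$ have modulus $q^k$. The block with fixed $a$ is a principal submatrix of the Gram matrix of $\{\ket f^{\otimes k}\}_{f\in H_1}$. The latter has eigenvalues $p^2\Pr\{Q_{\mathbf u}=Q\}$, with $\mathbf u$ uniform in $\F_p^k$. They are at most $2$, since $k\ge2$ and the sum and the sum of squares of two field elements determine them up to order. So the Gram matrix has norm at most $2+Nq^k\le3$.

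Dilate the learner's POVM to a projective measurement $\{M_y\}$, and put $\epsilon_g=(1-M_{y(g)})\Psi_g$. For adjacent $g,g'$,
\[
 \ip{\Psi_g}{\Psi_{g'}}=\ip{\epsilon_g}{\Psi_{g'}}+\bra{\Psi_g}M_{y(g)}\ket{\epsilon_{g'}}.
\]
Summed over $g'$, the squared moduli of the first term give at most $3\|\epsilon_g\|^2$. Summed over $g$, those of the second give at most $3\sum_y\|M_y\epsilon_{g'}\|^2=3\|\epsilon_{g'}\|^2$. Hence $Nq^k\le12\,\E_g\|\epsilon_g\|^2$, and the error under the frame prior is at least $p^d/24$. By (F3), frame inputs have uniform probability at least $2/5$.
\end{proof}

\section{Direct bounds}\label{sec:direct}

For unit vectors $\Psi_y$ with Gram matrix $G$, the pretty good measurement (PGM) \cite{HW} returns $y'$ on input $y$ with probability $|(\sqrt G)_{y'y}|^2$. It is covariant under every unitary symmetry of the family. H\"older's inequality gives $1=G_{yy}^3\le(\sqrt G)_{yy}^2(G^2)_{yy}$, so
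\begin{equation}\label{eq:pgm}
 \Pr\{y'=y\}\ge\Bigl(\sum_{y''}|\ip{\Psi_y}{\Psi_{y''}}|^2\Bigr)^{-1}.
\end{equation}

\begin{proposition}\label{prop:direct}
If $r=n-m$ and $d\ge0$, then $P_\wc\gtrsim p^{-E_m(d)}$ and $S_\wc-p^{-m}\gtrsim p^{-d}$. For all $r,m,d$, we have $P_\wc\ge1-2p^d$.
\end{proposition}
\begin{proof}
Let $r=n-m$. Measure $W$ on every copy, with outcomes $\nu_1,\dots,\nu_k$. Let $\mathcal F_0$ be their affine hull. Put $b=1+\dim\mathcal F_0$ and $b'=1+\dim\mathcal F_x\le r+1$. By (F1), $b=\min\{k,b'\}$ with probability at least $1/4$. On this event,
\begin{equation}\label{eq:exps}
 (b'-b)+(j+b-k)_+=(j+b'-k)_+\le(j+d-m)_+\qquad(j\ge1).
\end{equation}

Let $\mathcal Y$ be the set of reports restricted to $\mathcal F_0$. Each $y\in\mathcal Y$ specifies a Lagrangian $\Lambda_y$ and $m$-qudit states $\phi_y(\nu)$, $\nu\in\mathcal F_0$. The learner now holds $\Psi_y=\bigotimes_j\phi_y(\nu_j)$ for the true $y$. It applies the PGM of this family and extends the outcome $y'$ to $\F_p^r$ uniformly at random. The group $\mathcal G$ is transitive on $\mathcal Y$, so we may take $y$ uniform when evaluating either payoff.

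\smallskip\noindent\textbf{Exact learning.}
Given $y$ and a Lagrangian meeting $\Lambda_y$ in codimension $s$, there are $p^{bs}$ choices of affine functions that give nonzero overlap with $\Psi_y$. By (F2) and the Gaussian binomial theorem,
\begin{equation}\label{eq:energy}
 \sum_{y''}|\ip{\Psi_y}{\Psi_{y''}}|^2=\sum_{s=0}^m\gb msp^{\binom{s+1}2+(b-k)s}=\prod_{j=1}^m(1+p^{j+b-k}).
\end{equation}
This product is $\lesssim p^{\sum_j(j+b-k)_+}$. A random extension of the correct $y$ is valid with probability $p^{-m(b'-b)}$. Equations~\eqref{eq:pgm} and~\eqref{eq:exps} give success $\gtrsim p^{-E_m(d)}$, since $\sum_{j=1}^m(j+d-m)_+=E_m(d)$.

For $m=n$ we have $b=b'=1$. Then \eqref{eq:pgm} and \eqref{eq:energy} identify the whole state with probability at least $1-\sum_{j\le n}p^{j+1-k}\ge1-2p^d$. The whole state determines a valid report for any $r$ and $m$.

\smallskip\noindent\textbf{Verification.}
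Let $\nu_0$ be the outcome of $W$ on the test copy. If $\nu_0\notin\mathcal F_0$, the predicted eigenvalues at $\nu_0$ are uniform, and the expected score is $p^{-m}$.

Suppose $\nu_0\in\mathcal F_0$, which has probability $p^{b-b'}$. Put $f_v(y)=\bra{\phi_y(\nu_0)}\sigma_v\ket{\phi_y(\nu_0)}$. The score is $p^{-m}\sum_v\overline{f_v(y')}f_v(y)$. Let $\rho=\E_y\ket{\Psi_y}\bra{\Psi_y}$ and $T=\E_yf_v(y)\ket{\Psi_y}\bra{\Psi_y}$. For every normal operator $O$, two applications of Cauchy--Schwarz give
\[
 \E\,\overline{f_v(y')}f_v(y)=\Tr(T^\dagger\rho^{-1/2}T\rho^{-1/2})
 \ge\frac{|\Tr O^\dagger T|^2}{\Tr(O^\dagger\rho^{1/2}O\rho^{1/2})}
 \ge\frac{|\Tr O^\dagger T|^2}{\Tr\rho\,O^\dagger O}.
\]
For $v\ne0$, take $O$ to be the following function of the $k$ commuting copies of $\sigma_v$. It equals $\omega^{a(\nu_0)}$ if their eigenvalues are $(\omega^{a(\nu_j)})_j$ for an affine $a$, and it is zero otherwise. The event $v\in\Lambda_y$ has probability $1/(p^m+1)$. Outside this event, $f_v(y)=0$ and the $k$ eigenvalues are independent and uniform. Hence
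\[
 \Tr O^\dagger T=\frac1{p^m+1},\qquad\Tr\rho\,O^\dagger O=\frac{1+p^{m+b-k}}{p^m+1}.
\]
Summing over $v$, the expected score is at least $p^{-m}+(1-p^{-m})/(1+p^{m+b-k})$. Averaging over the outcomes and using \eqref{eq:exps} with $j=m$ finishes the proof.
\end{proof}

When $r+2m<n$, we replace the PGM by a many-copy form of Bell sampling \cite{Mon,GNW,ADIS}. As in the joint sign readout of \cite{CCLW}, the eigenvalues are found by commuting measurements.

\begin{proposition}\label{prop:bell}
If $k\ge r+2m$, then $1-P_\wc\lesssim p^{2-(k-r-2m)/2}$.
\end{proposition}
\begin{proof}
Measure $W$ on every copy. The outcomes affinely span $\mathcal F_x$ except with probability at most $p^{r+1-k}$. Define $\mathcal R,n_2,n_3$ as for Lemma~\ref{lem:rows}, with $\mathcal F_x$ in place of $\F_p^r$. Then $n_2\ge k-r-1$.

Take a complement of $\mathcal R\cap\mathcal R^\perp$ in $\mathcal R^\perp$. It carries a nondegenerate quadratic form: $z\cdot z$ for odd $p$, and half the Hamming weight modulo two for $p=2$. Over a finite field, such a form in dimension $s$ vanishes on a subspace of dimension at least $s/2-1$. Choose such a subspace $\mathcal N$, with basis $z_1,\dots,z_h$. Then $h\ge(k-r-3-n_3)/2$ and $\mathcal N\cap\mathcal R=0$.

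For $z\in\F_p^k$ and $v\in\F_p^{2(n-r)}$, put $\sigma_v^z=\bigotimes_j\sigma_v^{z(j)}$. The $z_i$ are pairwise orthogonal, and $\sum_jz_i(j)^2\equiv0\pmod D$. Hence $(v_1,\dots,v_h)\mapsto\prod_i\sigma_{v_i}^{z_i}$ is a representation of an abelian group. Its expectation in $\bigotimes_j\phi_x(\nu_j)$ is zero unless all $v_i\in\Lambda_x$, by independence of the $z_i$. Otherwise it is one, since $z_i\perp\mathcal R$. Measuring this representation therefore gives, through the symplectic pairing, $h$ independent uniform vectors of $\Lambda_x$. They contain $m$ linearly independent vectors except with probability at most $p^{m-h}$.

For each of these $m$ vectors $v$, measure $\sigma_v^z$ for all $z\in\mathcal N^\perp$. These operators commute with the previous measurement. The state before that measurement was their eigenvector, with eigenvalue $\omega^{\sum_jz(j)a_v(\nu_j)}$. The outcomes thus determine $(a_v(\nu_j))_j\in\mathcal R$ modulo $\mathcal N$, and hence exactly. This gives $a_v$ on $\mathcal F_x$, and so a valid report. The failure probability is at most
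\[
 p^{r+1-k}+p^{(r+2m+3-k)/2}\,\E p^{n_3/2},
\]
and $\E p^{n_3/2}\lesssim p^{1/2}$ by Lemma~\ref{lem:rows}.
\end{proof}

\section{The critical window and proof of the main theorems}\label{sec:window}

In this section $p$ and $d$ are fixed, $r=n-m$, and $m\to\infty$. Thus $k-r\to\infty$. The notation $O_t(\cdot)$ allows dependence on $t,p,d$. On $\mathbb C^{\St_n}$, with standard basis $(e_x)$, let $\tau$ be the normalized trace and $\|T\|_2^2=\tau(T^\dagger T)$. Define
\[
 (A_t)_{xx'}=\begin{cases}\ip x{x'}^k,&|\ip x{x'}|^2=q^t,\\0,&\text{otherwise},\end{cases}
 \qquad A=A_1,\qquad G=\sum_{t\ge0}A_t,\qquad B=\sqrt G .
\]
Then $G$ is the $k$-copy Gram matrix. A Clifford $C$ with $C\ket x=c\ket{x'}$ acts by $e_x\mapsto c^ke_{x'}$. This is a unitary representation that commutes with every $A_t$. Put $\gamma=p^{d+1}/(p-1)$.

\subsection{Raising and lowering operators}

Fix a report $y=(K,\eta)$. For $J\subseteq K$, let $\Pi_J$ project onto the eigenvalues $\eta|_J$. A state has \emph{level $t$} if its acceptance probability is $q^t$. In that case the subspace $J(x)$ of \eqref{eq:J} equals $K\cap L_x$ and has codimension $t$ in $K$. Let $I_t$ be the coordinate projector onto level $t$, with $I_{-1}=0$, and put
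\[
 R=\sum_tI_{t+1}AI_t,\qquad F_t=(A-R-R^\dagger)I_t .
\]
Two states are \emph{neighbors} if their squared overlap is $q$. Neighbors of levels $t$ and $t+1$ are \emph{parent} and \emph{child}.

For each hyperplane of $L_x$, there are $p^2$ neighbors $x'$ of $x$ with $L_x\cap L_{x'}$ equal to that hyperplane. If $x$ has level $t$, there are two cases.
\begin{itemize}
\item[(a)] The hyperplane does not contain $J(x)$. Then the two span $L_x$, so
\begin{equation}\label{eq:parent}
 \Pi_{J(x)}\ket{x'}=\ket x\ip x{x'},
\end{equation}
and $x'$ is a child. There are $p^2([n]-[r+t])$ such neighbors.
\item[(b)] The hyperplane contains $J(x)$. Then $J(x')\supseteq J(x)$ and $\dim(K\cap L_{x'})\le\dim J(x)+1$. So either $x'$ is a parent or $J(x')=J(x)$.
\end{itemize}
By (a) and (F2), a state $x'$ of level $t+1$ has exactly $[t+1]$ parents. They are the normalized vectors $\Pi_J\ket{x'}$, where $J(x')\subset J\subseteq K$ and $J$ has codimension $t$.

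\begin{lemma}\label{lem:osc}
For fixed $t$, $\|(R^\dagger R-pRR^\dagger-\gamma)I_t\|=O_t(p^{r-k})$, uniformly in the report. Consequently $\|RI_t\|=O_t(1)$.
\end{lemma}
\begin{proof}
Let $x_1,x_2$ have level $t$, and put $J_i=J(x_i)$. The $(x_1,x_2)$ entries of $R^\dagger R$ and $RR^\dagger$ are sums of $(\ip{x_1}x\ip x{x_2})^k$, over common children and over common parents $x$, respectively.

First consider the blocks with $J_1=J_2$. By \eqref{eq:parent}, a common child forces $x_1=x_2$. These blocks of $R^\dagger R$ are therefore the scalar $p^{2-k}([n]-[r+t])=\gamma+O_t(p^{r-k})$. Each parent has at most $p^2[r+t]$ children with a prescribed $J$. So these blocks of $RR^\dagger$ have absolute row sums at most $[t][r+t]p^{2-k}=O_t(p^{r-k})$.

Now let $J_1\ne J_2$. If there is a common child, applying $\Pi_{J_1+J_2}$ to it gives a common parent. We may thus assume that a common parent $x_0$ exists. It is unique, because $J(x_0)=J_1+J_2$. Choose $v_1\in J_2\setminus J_1$ and $v_2\in J_1\setminus J_2$. Then
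\[
 L_{x_0}=\langle v_1,v_2\rangle\oplus(L_{x_0}\cap L_{x_1}\cap L_{x_2}).
\]
Apply a Clifford that sends $v_1,v_2$ to $Z_1,Z_2$, the last summand to $\langle Z_3,\dots,Z_n\rangle$, and $x_0$ to $\ket0^{\otimes n}$. Omitting the last $n-2$ factors $\ket0$, the states $x_1,x_2$ become $\ket{f_1}\ket0$ and $\ket0\ket{f_2}$ with $f_1,f_2\in H_1$.

By \eqref{eq:parent}, the support of a common child contains the first two coordinate axes, and its amplitudes have modulus $q$. By (F3), the support is the plane spanned by these axes, and the child is $p^{-1}\sum_uf_1(u_1)f_2(u_2)\omega^{cu_1u_2}\ket{u_1u_2}$ for some $c\in\F_p$. Conversely, all $p$ of these states $x$ are common children, and each satisfies $\ip{x_1}x\ip x{x_2}=\ip{x_1}{x_0}\ip{x_0}{x_2}$. The entry of $R^\dagger R-pRR^\dagger$ is therefore zero. The last claim follows by induction on $t$.
\end{proof}

The remainder $F_t$ need not be small in operator norm when $r$ is large. It becomes small after removing a negligible subspace that is the same for all reports.

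\begin{lemma}\label{lem:flat}
There are projectors $\Theta=\Theta_n$, commuting with $A$, such that $\tau(\Theta)\to1$ and $\max_y\|\Theta F_t\|\to0$ for each fixed $t$. If $r=0$, one may take $\Theta=1$.
\end{lemma}
\begin{proof}
Let $H_r$ act by phase gates on the last $r$ qudits. Let $\Theta_\zeta$ be its isotypic projectors, indexed by moment forms on $\Aff_r$. These gates commute with $\sigma_v$ for $v\in W^\perp$. They preserve levels and the subspaces $J(x)$, so $\Theta_\zeta$ commutes with $F_t$.

By (b), $F_t$ is a direct sum over the subspaces $J$ of codimension $t$. Each summand is a submatrix of $A$ on states with $J(x)=J$. An element of $\mathcal G$, which commutes with $H_r$, identifies the stabilizer states in the range of $\Pi_J$ with $\St_{r+t}$. Let $A'$ be the matrix $A$ for $r+t$ qudits and the same $k$. Then
\[
 \|\Theta_\zeta F_t\|\le\epsilon_t(\zeta):=\|\Theta_\zeta A'\|,
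\]
and the right side does not depend on $y$.

This norm is attained on an isotypic component of $H_{r+t}$, indexed by an extension $Q$ of $\zeta$. Let $c(\zeta)$ be the corank of the matrix $Y_\zeta=(\langle\nu_i,\nu_j\rangle_\zeta)$, where the $\nu_i$ now denote the last $r$ coordinate functions. For $b\in\F_p^{t\times r}$, the Clifford $\ket{u,\nu}\mapsto\ket{u+b\nu,\nu}$ commutes with $H_r$ and normalizes $H_{r+t}$. It adds $bY_\zeta$ to the block $(\langle u_i,\nu_j\rangle_Q)$. Hence the norm is attained on at least $p^{t(r-c(\zeta))}$ orthogonal components. It follows that
\[
 \sum_\zeta p^{t(r-c(\zeta))}\epsilon_t(\zeta)^2\le\Tr A'^2=|\St_{r+t}|\,p^{2-k}[r+t]=O_t\bigl(|H_r|\,p^{tr}p^{r-k}\bigr).
\]
For uniform $\zeta$, the matrix $Y_\zeta$ is a uniform symmetric matrix. Counting its kernel vectors gives $\E p^{c(\zeta)}\le2$. Thus $\epsilon_t(\zeta)\to0$ in probability for each $t$. A diagonal argument gives sets $\mathcal Z_n$ of forms, of density tending to one, on which each $\epsilon_t$ tends to zero uniformly. Put $\Theta=\sum_{\zeta\in\mathcal Z_n}\Theta_\zeta$.

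Generic states have density at least $1-[r]/(p^n+1)\ge1-q^m$, and $H_r$ acts freely on them. Every character therefore has the same multiplicity on their coordinate subspace. This gives $\tau(\Theta)\to1$.
\end{proof}

\subsection{The limiting spectrum}

Put $c_t=\gamma^t/[t]!=p^{td-\binom t2}/(q;q)_t$. Define polynomials by $h_{-1}=0$, $h_0=1$ and
\begin{equation}\label{eq:rec}
 \theta h_t(\theta)=[t+1]h_{t+1}(\theta)+\gamma h_{t-1}(\theta).
\end{equation}
Each real $\theta$ determines $\xi,\xi'>0$ through $\xi'-\xi=(1-q)\theta$ and $\xi\xi'=p^{d-1}$. By \eqref{eq:rec}, the series $g_\theta(z)=\sum_th_t(\theta)z^t$ satisfies $g_\theta(z)=(1-\xi z)(1+\xi'z)g_\theta(qz)$. Hence
\begin{equation}\label{eq:gen}
 g_\theta(z)=(\xi z,-\xi'z;q)_\infty .
\end{equation}
Let $\theta_j$ be the point with $\xi=q^{j+1}$ and $\xi'=p^{d+j}$. Then $g_{\theta_j}(1)=\lambda_j$, which is zero for $j<0$.

We use the Mehler formula of Ismail and Masson \cite{IM}. The $q^{-1}$-Hermite polynomials $\mathsf h_t$ are defined by $\sum_tq^{\binom t2}\mathsf h_t(\sinh a)s^t/(q;q)_t=(-se^a,se^{-a};q)_\infty$. For $|s|<\sqrt q$,
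\[
 \sum_{t\ge0}\frac{q^{\binom t2}s^t}{(q;q)_t}\mathsf h_t(\sinh a)\mathsf h_t(\sinh b)
 =\frac{(-se^{a+b},-se^{-a-b},se^{a-b},se^{b-a};q)_\infty}{(s^2/q;q)_\infty}.
\]
Comparing with \eqref{eq:gen} and putting $s=qz$, we obtain
\begin{equation}\label{eq:mehler}
 \sum_{t\ge0}z^t\,\frac{h_t(\theta_i)h_t(\theta_j)}{c_t}=\Gamma_z(i,j)\qquad(|z|<\sqrt p).
\end{equation}
From \eqref{eq:kernel}, $\Gamma_1(i,j)=\delta_{ij}/w_j$. Also $w_j\lambda_j=p^{-3j^2/2+O(j)}$ as $j\to\infty$, so $\sum_{j\ge0}\sqrt{w_j\lambda_j}<\infty$. By Cauchy--Schwarz we may substitute \eqref{eq:mehler} into \eqref{eq:curves} and exchange the sums. With $0^0=1$, this gives
\begin{equation}\label{eq:Phi2}
 \Phi_z(d)=\sum_{t\ge0}\frac{z^t}{c_t}\Bigl(\sum_{j\ge0}w_j\sqrt{\lambda_j}\,h_t(\theta_j)\Bigr)^2 .
\end{equation}

For qubits, the limiting spectrum of $G$ was found in \cite{HL2} by representation theory. We need its joint law with the $A_t$, and derive it from positivity.

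\begin{lemma}\label{lem:limit}
The matrices $A_t$ commute. Their joint spectral law with $G$ under $\tau$ converges to that of $((h_t(X))_t,\,g_X(1))$, where $\Pr\{X=\theta_j\}=w_j$ for $j\in\mathbb Z$. Moreover $\|A_t\|_2^2\to c_t$, and $\|G\|_2$ is bounded.
\end{lemma}
\begin{proof}
\textbf{Commutativity.}
Any two Lagrangians can be written as $\langle a_1,\dots,a_n\rangle$ and $\langle a_1,\dots,a_s,b_{s+1},\dots,b_n\rangle$ in a symplectic basis. The vectors $a_i+b_i$ span a common Lagrangian complement. So a Clifford takes any two vectors $\ket x,\ket{x'}$ to $c\ket g,c'\ket{g'}$ with $g,g'\in H_n$ and $|c|=|c'|=1$. Complex conjugation followed by multiplication by $cc'gg'$ exchanges these vectors. This antiunitary map permutes the stabilizer states, and matches the terms of $(A_sA_t)_{xx'}$ with those of $(A_tA_s)_{xx'}$.

\smallskip\noindent\textbf{Subsequential limits.}
We have $\tau(A_t)=\delta_{t0}$. By (F1) and (F2), $\|A_t\|_2^2=\gb ntp^{\binom{t+1}2+t-kt}$, which is at most $c_t$ and tends to $c_t$. Take $m=n$, so that a report is a state $y$. Equation~\eqref{eq:parent} and the counts of parents and children give
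\[
 RA_te_y=[t+1]A_{t+1}e_y,\qquad R^\dagger A_te_y=p^{2-k}([n]-[t-1])A_{t-1}e_y .
\]
With Lemma~\ref{lem:flat} for $r=0$, this yields $\|AA_t-[t+1]A_{t+1}-\gamma A_{t-1}\|_2\to0$.

The laws of $A$ are tight. Along any subsequence on which $A$ converges in law to some $X$, the $A_t$ therefore converge jointly to $h_t(X)$. The $L^2$ bounds give $\E h_t(X)=\delta_{t0}$ and $\E|h_t(X)|\le\sqrt{c_t}$. Since $\sum_t|z|^t\sqrt{c_t}<\infty$, the matrix $G(z)=\sum_tz^tA_t$ is bounded in $L^2$ for each real $z$, and converges jointly to $g_X(z)$.

\smallskip\noindent\textbf{The law of $X$.}
Our choice of vectors gives $\ip x{x'}^{4p}\ge0$. For odd $p$, this follows by diagonalizing a quadratic Gauss sum. For $p=2$, a nonzero overlap is a positive multiple of a Gaussian integer whose norm is a power of two, so its argument is a multiple of $\pi/4$. Consequently, for integers $l\ge0$ with $k>4pl$, the matrix $G(p^{2pl})$ is the Gram matrix for $k-4pl$ copies. Entrywise multiplication by the positive semidefinite matrix $(|\ip x{x'}|^2)$ sends $G(z)$ to $G(qz)$. Hence $G(p^j)\ge0$ for each fixed $j\in\mathbb Z$ and all large $n$.

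Thus $g_X(p^j)\ge0$ almost surely for all $j$. If $\xi$ is not an integer power of $p$, some $j$ has $1<\xi p^j<p$, and exactly one factor of \eqref{eq:gen} is negative at $z=p^j$. So $X$ is supported on the points $\theta_j$.

Equation~\eqref{eq:mehler} with some $z>1$ shows that $\sum_t|h_t(\theta_j)|/\sqrt{c_t}<\infty$. We may therefore take expectations term by term in \eqref{eq:mehler} at $z=1$:
\[
 \frac{\Pr\{X=\theta_j\}}{w_j}=\sum_t\frac{h_t(\theta_j)\,\E h_t(X)}{c_t}=1 .
\]
All subsequential limits coincide, which proves the lemma.
\end{proof}

\subsection{Optimality of the critical curves}

Both payoffs equal $z^t$ on level $t$ and zero on states without a level. Here $z=0$ for exact learning and $z=q$ for verification.

\begin{proposition}\label{prop:window}
For $z\in\{0,q\}$, the worst-case and average optima of this payoff converge to $\Phi_z(d)$.
\end{proposition}
\begin{proof}
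\textbf{Step 1: Achievability.}
Apply the PGM for all of $\St_n$, and report any $y$ that is valid for its outcome $x'$. Then $\Pi_y\ge\ket{x'}\bra{x'}$. By Cauchy--Schwarz and Clifford transitivity, on every input $x$,
\[
 \Pr\{|\ip x{x'}|^2=q^t\}\ge\frac{|\langle A_te_x,Be_x\rangle|^2}{\|A_te_x\|^2}=\frac{\tau(A_tB)^2}{\tau(A_t^2)}.
\]
The product $A_tB$ is bounded in $L^{4/3}(\tau)$. Lemma~\ref{lem:limit} therefore gives $\tau(A_tB)\to\sum_jw_j\sqrt{\lambda_j}h_t(\theta_j)$. By \eqref{eq:Phi2}, the worst-case payoff has limit inferior at least $\Phi_z(d)$.

\smallskip\noindent\textbf{Step 2: A measurement as a vector.}
Consider any sequence of learners, and pass to a subsequence on which their average payoffs converge. The polar decomposition of the map $e_x\mapsto\ket x^{\otimes k}$ gives matrices $M_y\ge0$ with $\sum_yM_y\le1$ and $\Pr\{y\mid x\}=(BM_yB)_{xx}$.

Let $\mathcal H$ be the Hilbert space of families $(T_y)_y$ of matrices, with squared norm $\sum_y\|T_y\|_2^2$. Put $\Omega=(\sqrt{M_y})_y$. Operators act by left multiplication, and $I_t,R,F_t$ act on component $y$ through the report $y$. If $T$ does not depend on $y$, then $\|T\Omega\|\le\|T\|_2$. The average payoff is
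\[
 \|B\Omega\|_z^2,\qquad\text{where}\quad\|\psi\|_z^2:=\sum_tz^t\|I_t\psi\|^2\le\|\psi\|^2 .
\]

Let $\mathsf E_j$ be the spectral projector of $A$ onto a fixed closed interval centered at $\theta_j$ that contains no other $\theta_i$. Put $\psi_j=\Theta\mathsf E_j\Omega$. Lemmas~\ref{lem:flat} and~\ref{lem:limit} give
\[
 \limsup\|\psi_j\|^2\le w_j,\qquad\|(A-\theta_j)\psi_j\|\to0 .
\]
Since $G$ is bounded in $L^2$, they also give, for each fixed $N$,
\begin{equation}\label{eq:trunc}
 \limsup\Bigl\|B\Omega-\sum_{j=0}^N\sqrt{\lambda_j}\,\psi_j\Bigr\|^2\le\sum_{j>N}w_j\lambda_j .
\end{equation}
Put $\psi_{j,t}=I_t\psi_j$. We have $I_tA=I_t(R+R^\dagger)+F_t^\dagger$ and $\|F_t^\dagger\Theta\|\to0$. Therefore
\begin{equation}\label{eq:three}
 R\psi_{j,t-1}+R^\dagger\psi_{j,t+1}=\theta_j\psi_{j,t}+o(1).
\end{equation}

\noindent\textbf{Step 3: Decomposition into oscillators.}
Fix a free ultrafilter on the subsequence. Let $\mathcal H_t$ be the Hilbert space ultraproduct of the spaces $I_t\mathcal H$: bounded sequences modulo those whose norm has ultralimit zero. We keep the notation $\psi_{j,t}$ for the resulting vectors. Then \eqref{eq:three} holds without error, and $\sum_t\|\psi_{j,t}\|^2\le w_j$. By Lemma~\ref{lem:osc}, $R$ induces bounded maps $\mathcal H_t\to\mathcal H_{t+1}$ with
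\[
 R^\dagger R=\gamma+pRR^\dagger,\qquad R^\dagger\mathcal H_0=0 .
\]
In particular $R$ is bounded below and has closed range. Let $\mathcal N_l=\mathcal H_l\cap\ker R^\dagger$, so that $\mathcal H_t=\mathcal N_t\oplus R\mathcal H_{t-1}$. For $v\in\mathcal N_l$, induction gives $R^\dagger R^sv=\gamma[s]R^{s-1}v$. Hence there is an orthogonal decomposition
\[
 \mathcal H_t=\bigoplus_{l\le t}R^{t-l}\mathcal N_l,\qquad
 \langle R^sv,R^sv'\rangle=\gamma^s[s]!\,\langle v,v'\rangle\quad(v,v'\in\mathcal N_l).
\]
Write the component of $\psi_{j,l+s}$ in $R^s\mathcal N_l$ as $R^sv_{j,l}^{(s)}$, and put $v_{j,l}=v_{j,l}^{(0)}$. Equation~\eqref{eq:three} becomes
\[
 v_{j,l}^{(s-1)}+\gamma[s+1]\,v_{j,l}^{(s+1)}=\theta_jv_{j,l}^{(s)},\qquad v_{j,l}^{(-1)}=0 .
\]
By \eqref{eq:rec}, its solution is $v_{j,l}^{(s)}=\gamma^{-s}h_s(\theta_j)v_{j,l}$. So \eqref{eq:mehler} gives, for every $0\le z'\le1$,
\begin{equation}\label{eq:factor}
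 \sum_t(z')^t\langle\psi_{i,t},\psi_{j,t}\rangle=\Gamma_{z'}(i,j)\sum_l(z')^l\langle v_{i,l},v_{j,l}\rangle .
\end{equation}

\noindent\textbf{Step 4: The bound.}
Taking $z'=1$ and $i=j$ in \eqref{eq:factor} gives $\sum_l\|v_{j,l}\|^2\le w_j^2$. Now take $z'=z$. Since $\Gamma_z(i,j)\ge0$ for $z\in\{0,q\}$, Cauchy--Schwarz bounds the modulus of \eqref{eq:factor} by $\Gamma_z(i,j)w_iw_j$. The ultralimit commutes with the sum over $t$ because $z<1$. Thus
\[
 \lim\Bigl\|\sum_{j=0}^N\sqrt{\lambda_j}\,\psi_j\Bigr\|_z^2\le\sum_{i,j=0}^Nw_iw_j\sqrt{\lambda_i\lambda_j}\,\Gamma_z(i,j)\le\Phi_z(d).
\]
Letting $N\to\infty$ in \eqref{eq:trunc} shows that the limiting average payoff is at most $\Phi_z(d)$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) combines Propositions~\ref{prop:exact}, \ref{prop:ver} and~\ref{prop:direct}. Part (2) combines Propositions~\ref{prop:floor} and~\ref{prop:direct} with \eqref{eq:order}. Part (3) is Proposition~\ref{prop:window}.

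For part (4), any $k\ge n+1+\log_p(2/\delta)$ suffices by (2). Conversely, suppose $V\ge1-\delta\ge3/4$. Then $S_\av-p^{-m}\ge1/4$, so (1) gives $k\ge n-O(1)$. The optima are nondecreasing in $k$. Applying (2) at $k'=\max\{k,n+1\}\le k+O(1)$ gives $p^{n+1-k'}\le120\delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The converse is Proposition~\ref{prop:exact}. The direct bound is Proposition~\ref{prop:direct} if $k_*=n$, and Proposition~\ref{prop:bell} otherwise. The last assertion follows from \eqref{eq:order}.
\end{proof}

\section{Conclusions and outlook}

One stabilizer that commutes with $n-1$ prescribed observables, and is independent of them, costs as many copies as the whole state, up to an additive constant. Once the number of complementary stabilizers diverges, even the limiting performance at each fixed offset from $n$ is that of learning the whole state. A discount appears only when the learner is free to choose which stabilizers to report. Each prescribed observable then costs one copy and each reported stabilizer two, until the total reaches $n$.

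For bounded $m$, we determine the optima in the window only up to constant factors, and their exact limits remain open. The same question is open at the threshold $r+2m$. We have also not studied efficient implementations of the measurements that attain the critical curves.

\end{document}
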